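# How Far Is a Function with an Inexact Model from a Relatively Smooth Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact model of Stonyakin et al. [1] combines two relaxations of smoothness: a Bregman divergence replaces the squared norm, and an additive error $\delta$ is allowed. We ask whether the error can be removed. Is every convex function with a linear $(\delta,L)$-model within $O(\delta)$ of a convex function that is relatively smooth with constant $O(L)$? This holds in the Euclidean setup and for the entropy on the simplex. We show that it fails in three other standard setups. For the entropy on an $n\times n$ transport polytope, a factor of order $n$ can be lost. For the matrix entropy, it is enough to increase $L$ by a logarithmic factor, and this is optimal up to an iterated logarithm. For the $\ell_p$ prox-function with $1<p<2$ in fixed dimension, the worst-case distance is $\Theta(\delta\ln(L/\delta))$. For $p>2$ it need not tend to zero with $\delta$.

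## 1 Introduction

In this paper we study the class of objectives covered by the gradient method with inexact model [1]. If $f$ has a $(\delta,L)$-model, then $N$ exactly solved steps of this method give accuracy $LR^2/N+\delta$. For a linear model and $\delta=0$ this is the known bound under relative smoothness [3,4].

One may try to obtain the case $\delta>0$ from the case $\delta=0$ by replacing $f$ with a nearby convex, relatively smooth function $g$. If $g$ has constant $CL$ and $g-f$ has oscillation $\omega$, the resulting accuracy is $CLR^2/N+\omega$. So the question is whether $C=O(1)$ and $\omega=O(\delta)$ can always be achieved. The answer depends on the prox-setup. On the transport polytopes used in [1], the product $C\omega$ may have to be of order $n\delta$, whatever $g$ is chosen.

Devolder, Glineur and Nesterov [2] noted that a function close to a smooth one has an inexact oracle. In Euclidean space the converse follows from known regularization results [5,6,7]. For the entropy, the closest results are the interpolation theorems of Dragomir [8] and of Aguirre and Ostrovskii [9]. The right Bregman–Moreau envelope used in [9] gives relatively smooth approximations, but its error depends on the slope of $f$ rather than on $\delta$. Exact envelope constructions for convex bodies are studied in the theory of generating sets [10,11]. Our question is a stability problem in the sense of Hyers and Ulam [12], with two convexity constraints to be restored at once. We know of no earlier lower bounds for it.

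Our contributions are the following.

- □ We give a general lower bound on the distance from a function with a $(\delta,L)$-model to all convex relatively smooth functions.
- □ For the entropy on transport polytopes we prove that the loss can be $\Omega(n)$, which is polynomial in $L/\delta$.
- □ For the matrix entropy we construct an approximation with $\omega\le7\delta$ and $C=O(\ln(nL/\delta))$, and prove a nearly matching lower bound.
- □ For $\ell_p$ prox-functions we find the exact order of the loss in fixed dimension when $1<p<2$, and show that approximation is impossible when $p>2$.

**Notation.** We write $\operatorname{osc}=\sup-\inf$ and $KL(x|c)=\sum_i x_i\ln(x_i/c_i)$. The relative interior of $Q$ is $Q^\circ$. For points $x,y$ and an affine function $a$, we put $\Delta a=a(x)-a(y)$. The second derivative of $d$ at $x$ in the direction $v$ is $\nabla^2d(x)[v]$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

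## 2 Inexact Models and Relatively Smooth Approximations

Let $Q$ be a closed convex set. Let the prox-function $d$ be convex and continuous on $Q$ and differentiable on $Q^\circ$. Put $V[y](x)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle$.

**Definition 1.** i) The class $\mathcal M_{\delta,L}(Q)$ consists of continuous convex $f$ such that, for each $y\in Q^\circ$, some affine $\ell_y$ satisfies $\ell_y(y)=f(y)$ and
$$0\le f(x)-\ell_y(x)\le LV[y](x)+\delta\qquad\forall x\in Q.$$

ii) The class $\mathcal F_L(Q)$ consists of continuous $g$ such that $g$ and $Ld-g$ are convex on $Q$. We set
$$\rho_L(f,Q)=\inf_{g\in\mathcal F_L(Q)}\operatorname{osc}_Q(g-f).$$

Part i) is the $(\delta,L)$-model of [1] with $\psi_\delta(x,y)=\ell_y(x)-f(y)$. The number $\rho_L$ is twice the uniform distance from $f$ to $\mathcal F_L(Q)$. In all proofs we scale $f$ so that $L=1$.

**Remark 1.** The restriction to linear models is needed for the question to make sense, since every convex function has the model $\psi_\delta(x,y)=f(x)-f(y)$.

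### 2.1 Lossless Cases

For $f\in\mathcal M_{\delta,L}(Q)$ define
$$u=\inf_{y\in Q^\circ}\{\ell_y+LV[y]+\delta\}.\tag{1}$$
Then $Ld-u$ is a supremum of affine functions, hence convex. We have $f\le u\le f+\delta$ on $Q^\circ$, and this convexity extends the bounds to $Q$.

If $Q=\mathbb R^n$ and $d=\frac12\|x\|_2^2$, the convex envelope of $u$ is $L$-smooth [7, Theorem 2.3]. Hence $\rho_L(f,Q)\le\delta$. The same bound holds on the simplex, by a joint convexity argument in the spirit of [8,9].

**Proposition 1.** *Let $Q$ be the standard simplex and $d=\sum_ix_i\ln x_i$. Then $\rho_L(f,Q)\le\delta$ for all $f\in\mathcal M_{\delta,L}(Q)$.*

*Proof.* Each function under the infimum in (1) equals $KL(\cdot|c_y)$ for some positive vector $c_y$. Let $g=\inf KL(\cdot|c)$, where $c$ ranges over the convex hull of these vectors. Joint convexity of $KL$ makes $g$ convex, and $d-g$ is a supremum of linear functions. Also $g\le u$.

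The inequality $\langle a,\cdot\rangle\le KL(\cdot|c)$ holds on $Q$ iff $\sum_ic_ie^{a_i}\le1$, which is a convex condition on $c$. So every linear minorant of $f$ is a minorant of $g$, and $g\ge f$. Finite convex functions on a polytope are upper semicontinuous. Applied to $g$ and $d-g$, this shows that $g$ is continuous. ∎

### 2.2 General Lower Bound

Our lower bounds come from walks along which $g-f$ has to decrease. Put
$$J_\phi(x,v)=\tfrac12\big(\phi(x+v)+\phi(x-v)\big)-\phi(x).$$

**Lemma 1.** *Let $g\in\mathcal F_C(Q)$, $\gamma=g-f$ and $\omega=\operatorname{osc}_Q\gamma$.*

*a) If $x\pm v\in Q$, then $\min_\pm\gamma(x\pm v)\le\gamma(x)-J_f(x,v)+CJ_d(x,v)$.*

*b) If $f$ is affine on $[x,x']\subset Q$, then $\gamma(x+\lambda(x'-x))\le\gamma(x)+\lambda\omega$ for $\lambda\in[0,1]$.*

*Proof.* For a), use $J_g\le CJ_d$. For b), note that $\gamma$ is convex on the segment. ∎

A step of type a) across a kink of $f$ can lower $\gamma$ by a multiple of $\delta$. A short step of type b) costs little, and it can lead to a place where another kink becomes usable. The model sees only the kinks that are usable near one point, while the walk collects all of them.

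To make this precise, fix $m\ge1$, $0<\sigma\le1/m$ and $\Lambda\ge1$. Call $(s,\zeta)\in\mathbb R^m\times\mathbb R^m$ *$j$-admissible* if
$$s_1=\dots=s_{j-1}=\tfrac1m,\qquad \tfrac1m\le s_j\le1,\qquad|\zeta_i|\le\sigma\ \ (i\le j),\qquad s_i=\zeta_i=0\ \ (i>j).$$
Let $z_1,\dots,z_m$ and $t_1\ge\dots\ge t_m\ge0$ be affine functions on $Q$ with the following properties.

**(A)** Let $x\in Q$, $y\in Q^\circ$ and $r=\sqrt{V[y](x)}$. Then $|\Delta z_j|\le r$ and $|\Delta t_j|\le r$ for all $j$. If also $r\le\sigma$ and $t_k(x)\le\sigma$, then $\sum_{j>k}|\Delta z_j|\le r$.

**(B)** There is an affine map $x(s,\zeta)$ which sends all admissible pairs to points of $Q$ with $z_i=\zeta_i$ and $t_i\le\frac12\sum_{l>i}s_l$. On $j$-admissible pairs with $s_j=1/m$, the function $d(x(s,\zeta))-\Lambda\zeta_j^2$ is concave in $\zeta_j$.

**Theorem 1.** *Assume (A) and (B), and let $0<\delta\le L\sigma^4/(16m^2)$. Then there is $f\in\mathcal M_{\delta,L}(Q)$ such that*
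$$\rho_{CL}(f,Q)\ge\frac{m\,\delta}{144\,C\Lambda}\qquad\forall C\ge1.$$

For $L=1$ the function is
$$f=M\sum_{j=1}^m\mathbb E\,|z_j-\Theta\sigma t_j|,\qquad M=\sqrt{\delta/18},\tag{2}$$
where $\Theta$ is uniform on $[-1,1]$. The proof is in Appendix A.

## 3 Entropy on the Transport Polytope

In this section $d(\pi)=\sum\pi_{ij}\ln\pi_{ij}$ and
$$Q=\mathcal U(p,q)=\{\pi\in\mathbb R_+^{n\times n}:\ \pi\mathbf 1=p,\ \pi^T\mathbf 1=q\},$$
where $p,q$ are positive probability vectors. This is the setup of the Proximal Sinkhorn algorithm [1]. It differs from Proposition 1 only by linear equality constraints.

**Theorem 2.** *i) Let $n=2m+1\ge5$. There are marginals $p=q$ such that, for every $0<\delta\le L(3n)^{-10}$, some $f\in\mathcal M_{\delta,L}(Q)$ satisfies*
$$\rho_{CL}(f,Q)\ge\frac{m\,\delta}{6912\,C}\qquad\forall C\ge1.$$

*ii) For any marginals, assume that $Q_\delta=\{\pi\in Q:\pi_{ij}\ge\delta/L\ \ \forall i,j\}$ is nonempty. Then every $f\in\mathcal M_{\delta,L}(Q)$ satisfies*
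$$\rho_{4e^6L}(f,Q_\delta)\le\delta\big(1+n^2\ln(L/\delta)\big).$$

Taking the largest $n$ allowed in i) gives a loss of order at least $(L/\delta)^{1/10}$. We have not optimized this exponent.

*Proof.* Part ii) is proved in Appendix C. For i), label rows and columns by $0,1,\dots,m,1',\dots,m'$. Let $p_j=1/(4m)$ and $p_{j'}=1/(4m^2)$, and let $p_0\ge5/8$ be the remaining mass.

Let $E_j$ be the set of positions in row $j$ or column $j$ other than $(j,j)$, $(j,j')$ and $(j',j)$. Each position lies in at most two of these sets. Write $\pi(E)$ for the total mass on $E$, and define
$$z_j=\frac m2(\pi_{jj'}-\pi_{j'j}),\qquad t_j=\frac14\sum_{j<i\le m}\pi(E_i),\qquad\sigma=\frac1{24m^2}.$$
Row $j$ and column $j$ have equal sums. Hence on $Q$ we have a second expression
$$z_j=\frac m2\sum_{l\ne j,j'}(\pi_{lj}-\pi_{jl}).\tag{3}$$

We first check (A). Since $KL(x|y)\ge\sum_e(x_e-y_e)^2/(2(x_e+y_e))$, the Cauchy–Schwarz inequality gives, for every set $E$ of positions,
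$$\sum_{e\in E}|x_e-y_e|\le r\sqrt{2(x(E)+y(E))}.\tag{4}$$
For $E=\{(j,j'),(j',j)\}$ we have $x(E)+y(E)\le1/m^2$, so $|\Delta z_j|\le r$. Taking all positions gives $|\Delta t_j|\le r$.

Now let $r\le\sigma$ and $t_k(x)\le\sigma$. Then $t_k(y)\le2\sigma$, so $E=\bigcup_{j>k}E_j$ has $x(E)+y(E)\le12\sigma$. By (3) and (4),
$$\sum_{j>k}|\Delta z_j|\le m\sqrt{24\sigma}\,r=r.$$

For (B), define $x(s,\zeta)$ by
$$\pi_{jj'}=\pi_{j'0}=\frac1{8m^2}+\frac{\zeta_j}m,\qquad\pi_{j'j}=\pi_{0j'}=\frac1{8m^2}-\frac{\zeta_j}m,$$
$$\pi_{0j}=\frac{s_j}{8m}+\frac{\zeta_j}m,\qquad\pi_{j0}=\frac{s_j}{8m}-\frac{\zeta_j}m,$$
$$\pi_{jj}=p_j-\frac1{8m^2}-\frac{s_j}{8m},\qquad\pi_{00}=p_0-\sum_j\Big(\frac1{8m^2}+\frac{s_j}{8m}\Big),$$
and set the other entries to zero. This matrix has the required marginals and is nonnegative on admissible pairs. It has $z_i=\zeta_i$ and $t_i=\frac1{16m}\sum_{l>i}s_l$.

Six entries depend on $\zeta_j$, each with slope $\pm1/m$. For $s_j=1/m$ all six are at least $1/(16m^2)$. Therefore $\partial^2d/\partial\zeta_j^2\le96$, and we may take $\Lambda=48$. Since $(3n)^{-10}\le\sigma^4/(16m^2)$, Theorem 1 applies. ∎

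**Remark 2.** The lower bound also holds on $Q_\delta$, reduced by at most $\delta$. Let $L=1$, $\bar\pi=pq^T$, $\beta=16m^4\delta$, and $T\pi=(1-\beta)\pi+\beta\bar\pi\in Q_\delta$. The function $d-d\circ T$ is convex, so $g\in\mathcal F_C(Q_\delta)$ implies $g\circ T\in\mathcal F_C(Q)$. For the function (2), $|f\circ T-f|\le4Mm\beta\le\delta/2$.

The construction uses only a face of $Q$ with $N=7m+1$ nonzero entries. Both parts of the theorem and this remark apply to that face, with $N$ in place of $n^2$ and $\bar\pi=x(\mathbf 1/m,0)$. There the linear dependence on the dimension is sharp up to the factor $\ln(L/\delta)$. On the full polytope a gap between $n$ and $n^2$ remains.

## 4 Matrix Entropy

Now $Q$ is the set of real symmetric positive semidefinite $n\times n$ matrices of unit trace, $n\ge2$, and $d(X)=\operatorname{tr}X\ln X$.

**Theorem 3.** *i) If $0<\delta\le L$, then every $f\in\mathcal M_{\delta,L}(Q)$ satisfies $\rho_{CL}(f,Q)\le7\delta$ with $C=O(\ln(nL/\delta))$. The implied constant is absolute.*

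*ii) Let $m=\min\{n-1,\lfloor\frac1{14}\ln(L/\delta)\rfloor\}\ge1$. Then some $f\in\mathcal M_{\delta,L}(Q)$ satisfies*
$$\rho_{CL}(f,Q)\ge\frac{m\,\delta}{1152\,C\ln(4m)}\qquad\forall C\ge1.$$

Suppose that $\ln(L/\delta)\le n\le(L/\delta)^{O(1)}$. Then the smallest $C$ that guarantees distance at most $7\delta$ lies between constant multiples of $\ln(L/\delta)/\ln\ln(L/\delta)$ and $\ln(L/\delta)$. In particular, Proposition 1 has no matrix analogue with absolute constants. The proof is in Appendix B.

## 5 The $\ell_p$ Prox-Functions

The previous examples need a growing dimension. For
$$d(x)=\frac1{p(p-1)}\sum_{i=1}^n|x_i|^p$$
the loss is unbounded already in the plane.

**Theorem 4.** *Fix $n\ge2$.*

*i) Let $1<p<2$. There is $C_0=C_0(n,p)$ such that, for every fixed $C\ge C_0$ and all $0<\delta\le L/81$,*
$$\sup_{f\in\mathcal M_{\delta,L}(\mathbb R^n)}\rho_{CL}(f,[0,1]^n)=\Theta\big(\delta\ln(L/\delta)\big).$$
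*The implied constants depend only on $n,p,C$. The lower bound holds for every $C\ge1$.*

*ii) Let $p>2$ and $f=|x_1+x_2|$. For every $\delta>0$ we have $f\in\mathcal M_{\delta,L}(\mathbb R^n)$ with $L=O(\delta^{1-p})$. However, $\rho_{L'}(f,[-1,1]^n)\ge1/2$ for every finite $L'$.*

The lower bound in i) is attained by a least absolute deviations objective whose data lie on a Cantor set. The proof is in Appendix D.

## A Proof of Theorem 1

We start with an estimate that is also used in Appendix D. Let $a$ be a random affine function and $\phi=\mathbb E|a|$. The affine function $\ell_y=\mathbb E[\operatorname{sign}(a(y))\,a]$ supports $\phi$ at $y$. If $|\Delta a|\le h$ almost surely, then
$$0\le\phi(x)-\ell_y(x)\le2h\,\mathbb P\big(|a(x)|\le h\big).\tag{5}$$
Indeed, $|a(x)|-\operatorname{sign}(a(y))\,a(x)$ is at most $2|a(x)|$, and it vanishes when $|a(x)|>h$.

**The model.** Take $f$ from (2). The assumption on $\delta$ gives $M\le\sigma^2/(16m)$. Put $h_j=|\Delta z_j|+\sigma r\le2r$. By (5),
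$$f(x)-\ell_y(x)\le2M\sum_jh_j\min\Big\{1,\frac{h_j}{\sigma t_j(x)}\Big\},$$
where the minimum is $1$ if $t_j(x)=0$. If $r\ge\sigma$, the right-hand side is at most $4Mmr\le r^2$.

Let $r<\sigma$. Let $k$ be the first index with $t_k(x)\le\sigma$, or $m+1$ if there is none. The terms with $j<k$ contribute at most $8Mmr^2/\sigma^2\le r^2/2$. By (A), the other terms contribute at most
$$2M(r+r+m\sigma r)\le6Mr\le r^2/2+18M^2.$$
In both cases $f(x)-\ell_y(x)\le r^2+\delta$, so $f\in\mathcal M_{\delta,1}(Q)$.

**The walk.** Fix $g\in\mathcal F_C(Q)$ and use the notation of Lemma 1. Stage $j$ begins at a $j$-admissible pair with $s_j=1/m$ and $\zeta_j=0$. At that point there are signs $\eta_i$, $i<j$, such that
$$\frac\sigma2\sum_{l>i}s_l\le\eta_i\zeta_i\le\sigma.\tag{6}$$
Stage 1 begins at $s_1=1/m$, with all other coordinates zero. Whenever (6) holds, $\sigma t_i\le\eta_iz_i$, so the $i$-th expectation in (2) equals $\eta_i\zeta_i$.

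At stage $j$ we have $t_i=0$ for $i\ge j$. As a function of $\zeta_j$, therefore, $f$ equals $M|\zeta_j|$ plus a constant. Put $h=M/(2C\Lambda)\le\sigma$. By Lemma 1a) and (B), there is a sign $\eta_j$ such that setting $\zeta_j=\eta_jh$ lowers $\gamma$ by at least
$$Mh-C\Lambda h^2=\frac{M^2}{4C\Lambda}.$$
Now (6) holds for all $i\le j$.

If $j<m$, consider the $(j+1)$-admissible pair with $s_{j+1}=1$, $\zeta_{j+1}=0$ and $\zeta_i=\eta_i\sigma$ for $i\le j$. It also satisfies (6) for $i\le j$. On the segment from the current point to this one, (6) persists and $z_i=t_i=0$ for $i>j$. So $f=M\sum_{i\le j}\eta_i\zeta_i$ is affine there. We move a fraction $1/m$ of the way. This starts stage $j+1$ and, by Lemma 1b), raises $\gamma$ by at most $\omega/m$.

The net decrease of $\gamma$ along the walk cannot exceed $\omega$. Hence $mM^2/(4C\Lambda)-\omega\le\omega$, that is, $\omega\ge m\delta/(144C\Lambda)$. ∎

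## B Analysis of the Matrix Entropy

We use the following standard facts. If $X\succ0$ has eigenvalues $x_i$, then in its eigenbasis
$$\nabla^2d(X)[H]=\sum_{i,j}\frac{H_{ij}^2}{\mathrm{lm}(x_i,x_j)}=\int_0^\infty\operatorname{tr}\big[\big((X+\theta I)^{-1}H\big)^2\big]\,d\theta,\tag{7}$$
where $\mathrm{lm}(a,b)=\int_0^1a^\theta b^{1-\theta}d\theta\le(a+b)/2$. The Hessian of $\operatorname{tr}\exp$ at $\ln X$ is the inverse form $\sum_{i,j} H_{ij}^2\,\mathrm{lm}(x_i,x_j)$. Moreover:

- $V[Y](X)\ge\frac12\|X-Y\|_1^2$;
- $\max_{X\in Q}\{\operatorname{tr}HX-d(X)\}=\ln\operatorname{tr}e^H$;
- the Jensen gap of $d$ for two points with weights $\theta,1-\theta$ is at most the binary entropy $\mathsf h(\theta)$.

Here and in Appendix C we also use Schwarz's criterion: a continuous function on an interval is convex if its lower second symmetric derivative is nonnegative at every interior point.

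### Proof of Theorem 3 i)

**Step 1: minorants with bounded slopes.** Subtracting $\ell_{I/n}$, we may assume $0\le f\le\ln n+\delta$. Let $v=d-u$, with $u$ from (1). Both $f$ and $v$ are convex, and $d-\delta\le f+v\le d$. So each $\phi\in\{f,v\}$ satisfies $|\phi|\le B:=2\ln n+2$ and has Jensen gaps in $[0,\mathsf h(\theta)+\delta]$.

We apply the argument of [13,14]. For $X,Y\in Q$ with $\varepsilon=\frac12\|X-Y\|_1>0$, write $X+\varepsilon R=Y+\varepsilon R'$ with $R,R'\in Q$. Comparing these two decompositions of one point, after division by $1+\varepsilon$, gives
$$\phi(X)-\phi(Y)\le2B\varepsilon+(1+\varepsilon)\Big(\mathsf h\big(\tfrac\varepsilon{1+\varepsilon}\big)+\delta\Big)\le\lambda_0\|X-Y\|_1+3\delta,$$
where $\lambda_0=B+\frac12(1+\ln(2/\delta))$. The second inequality uses $(1+\varepsilon)\mathsf h(\frac\varepsilon{1+\varepsilon})\le\varepsilon+\varepsilon\ln(2/\varepsilon)$ and $\varepsilon\ln(\delta/\varepsilon)\le\delta$.

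Thus the convex $\lambda_0$-Lipschitz function $\inf_{Y\in Q}\{\phi(Y)+\lambda_0\|\cdot-Y\|_1\}$ lies between $\phi-3\delta$ and $\phi$ on $Q$. Take its supporting affine functions and absorb their constant terms into multiples of $I$. With $\lambda=2\lambda_0+B\ge10$, we obtain
$$\max_{S\in\mathcal S_\phi}\operatorname{tr}SX\ge\phi(X)-3\delta,\qquad\mathcal S_\phi=\{S:\ \|S\|\le\lambda,\ \operatorname{tr}(S\,\cdot)\le\phi\text{ on }Q\}.\tag{8}$$

**Step 2: the approximation.** Define
$$\Phi(P)=\max_{S\in\mathcal S_v}\operatorname{tr}e^{P+S},\qquad g(X)=\max_{P\succeq-\lambda I}\{\operatorname{tr}PX-\Phi(P)+1\}.$$
The function $g$ is convex. From $\operatorname{tr}HX-\operatorname{tr}e^H+1\le d(X)$ and (8) we get $g\le d-v+3\delta\le f+4\delta$.

If $P\in\mathcal S_f$ and $S\in\mathcal S_v$, then $\operatorname{tr}((P+S)\,\cdot)\le d$ on $Q$. Hence $\Phi(P)\le1$, and (8) gives $g\ge f-3\delta$. So $\operatorname{osc}(g-f)\le7\delta$.

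**Step 3: relative smoothness.** Let $P$ be the maximizer at $X$, and let $\mu$ be its largest eigenvalue. Since $g\ge-3$, we have $e^{\mu-\lambda}\le\mu+4$, and so $\mu\le2\lambda$. The maximizer is thus bounded, and it is unique because $\Phi$ is strictly convex. Therefore it depends continuously on $X$, and $g$ is continuous.

The spectrum of each $P+S$ lies in $[-2\lambda,3\lambda]$. For $w=|a-b|/2\le5\lambda/2$,
$$\frac{\mathrm{lm}(e^a,e^b)}{(e^a+e^b)/2}=\frac{\tanh w}w\ge\frac1{1+w}\ge\frac1{3\lambda}.$$
By Taylor's formula, for all small symmetric $\Xi$, uniformly in $S\in\mathcal S_v$,
$$\operatorname{tr}e^{P+S+\Xi}\ge\operatorname{tr}e^{P+S}+\operatorname{tr}\Big[e^{P+S}\Big(\Xi+\frac{\Xi^2}{8\lambda}\Big)\Big].\tag{9}$$

Let $X\in Q^\circ$. The optimality conditions give $X=X'-N$, where $N\succeq0$ and $\operatorname{tr}N(P+\lambda I)=0$. Here $X'$ is a convex combination of matrices $e^{P+S}$ with $S$ attaining $\Phi(P)$.

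Let $P+\Xi$ be the maximizer at a nearby point $X+H\in Q$. Its feasibility gives $\operatorname{tr}N\Xi\ge0$. Averaging (9) and using $X'\succeq X$, we find
$$g(X+H)-g(X)-\operatorname{tr}PH\le\operatorname{tr}\Xi H-\frac{\operatorname{tr}X\Xi^2}{8\lambda}\le2\lambda\sum_{i,j}\frac{2H_{ij}^2}{x_i+x_j}\le2\lambda\nabla^2d(X)[H].$$
Adding the bounds for $H$ and $-H$ and applying Schwarz's criterion shows that $4\lambda d-g$ is convex. Finally, $4\lambda=O(\ln(n/\delta))$. ∎

### Proof of Theorem 3 ii)

Index the coordinates by $0,\dots,n-1$, and put
$$z_j=X_{0j},\qquad t_j=\sum_{j<i\le m}X_{ii},\qquad\sigma=\tfrac12e^{-2m}.$$
Both $|\Delta z_j|$ and $|\Delta t_j|$ are at most $\frac12\|X-Y\|_1\le r$.

Suppose $r\le\sigma$ and $t_k(X)\le\sigma$. Let $w$ be a unit vector supported on $k+1,\dots,m$, and let $\xi=\frac12(e_0w^T+we_0^T)$. Every $Z$ on the segment from $Y$ to $X$ has $w^TZw\le2\sigma$. By Jensen's inequality, $w^TZ^\theta w\le(2\sigma)^\theta$ for $\theta\in[0,1]$. So, in the eigenbasis of $Z$ with eigenvalues $\nu_i$,
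$$\sum_{i,j}\xi_{ij}^2\,\mathrm{lm}(\nu_i,\nu_j)=\int_0^1\|Z^{\theta/2}\xi Z^{(1-\theta)/2}\|_F^2\,d\theta\le\int_0^1(2\sigma)^\theta d\theta\le\frac1{2m}.$$
By (7) and the Cauchy–Schwarz inequality, $\nabla^2d(Z)[X-Y]\ge2m\,(w^T(X-Y)e_0)^2$. Integrating along the segment and maximizing over $w$, we get
$$r^2\ge m\sum_{j>k}(\Delta z_j)^2\ge\Big(\sum_{j>k}|\Delta z_j|\Big)^2.$$
This proves (A).

For (B), put $X_{jj}=s_j/4$, $X_{0j}=X_{j0}=\zeta_j$ and $X_{00}=1-\frac14\sum_js_j\ge\frac12$, with all other entries zero. For a $j$-admissible pair, $X$ is supported on the coordinates $0,\dots,j$. There its diagonal is at least $1/(4m)$, and its off-diagonal part has norm at most $\sqrt m\,\sigma\le1/(8m)$. Hence $X\succeq\frac12\operatorname{diag}X$, and $X\in Q$.

The integral in (7) is decreasing in $X$ and homogeneous of degree $-1$. For $s_j=1/m$ this gives
$$\frac{\partial^2d}{\partial\zeta_j^2}\le\frac4{\mathrm{lm}(X_{00},X_{jj})}\le16\ln(4m).$$
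So $\Lambda=8\ln(4m)$ is allowed. Since $\delta\le e^{-14m}\le\sigma^4/(16m^2)$, Theorem 1 completes the proof. ∎

## C Approximation with a Logarithmic Barrier

Let $\Omega=\{x:a_i(x)>0,\ i=1,\dots,N\}$ be a nonempty bounded subset of an affine space, where the $a_i$ are affine. Put $b=-\sum_i\ln a_i$.

**Lemma 2.** *Let $\tilde d\in C^2(\Omega)$ be convex. Assume that $\nabla^2\tilde d(x')\preceq e^6\nabla^2\tilde d(x)$ whenever $a_i(x')\ge e^{-3}a_i(x)$ for all $i$. Let $f$ be bounded and convex on $\Omega$, with a linear $(\delta,1)$-model with respect to $\tilde d$. Then there is a convex $G$ such that*
$$f+\delta b\le G\le f+\delta b+\delta$$
*and $2e^6(\tilde d+\delta b)-G$ is convex.*

*Proof.* Take $u$ from (1) for $\tilde d$. Put $U=u+\delta b$ and $D=\tilde d+\delta b$, and let $G$ be the convex envelope of $U$. Then $D-U$ is convex, and the bounds on $G$ follow from those on $u$.

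The function $U$ is continuous, bounded below, and tends to $+\infty$ at the boundary. By Carathéodory's theorem and compactness, for each $x\in\Omega$ there is a finitely supported random point $X\in\Omega$ with $\mathbb EX=x$ and $\mathbb EU(X)=G(x)$. Convexity of $f$ gives
$$f(x)+\delta\,\mathbb Eb(X)\le G(x)\le f(x)+\delta b(x)+\delta.$$
With $R_i=a_i(X)/a_i(x)$, this says that $\mathbb E\sum_i(R_i-1-\ln R_i)\le1$. By Markov's inequality, the event $\mathcal E$ that all $R_i\ge e^{-3}$ has probability at least $1/2$. On this event $\nabla^2D(X)\preceq e^6\nabla^2D(x)$.

For a small vector $v$, let $W=v\,\mathbf 1_{\mathcal E}/\mathbb P(\mathcal E)$, so that $\mathbb EW=v$. Then
$$J_G(x,v)\le\mathbb EJ_U(X,W)\le\mathbb EJ_D(X,W)\le e^6\nabla^2D(x)[v]+o(\|v\|^2).$$
Schwarz's criterion finishes the proof. ∎

*Proof of Theorem 2 ii).* Apply Lemma 2 with $\tilde d=d$ and with the entries of $\pi$ as the $a_i$. On $Q_\delta$ we have $\delta\nabla^2b\preceq\nabla^2d$ and $\operatorname{osc}b\le n^2\ln(1/\delta)$. ∎

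## D Proof of Theorem 4

In part i) we write $\alpha=2-p\in(0,1)$.

**Upper bound in i).** Let $\tau=\delta^{1/p}$ and $\Omega=(-\tau,2)^n$. Let $\tilde d$ have Hessian $\operatorname{diag}((x_i+\tau)^{-\alpha})$, and let $\tilde V$ be its divergence. In one coordinate, with $\mu=\max\{|x|,|y|\}$, integration of the second derivatives gives
$$V[y](x)\le\frac2{p-1}(x-y)^2\mu^{-\alpha},\qquad\tilde V[y](x)\ge\frac12(x-y)^2(\mu+\tau)^{-\alpha}.$$
Treating $\mu\ge\tau$ and $\mu<\tau$ separately and summing over coordinates, we get $V\le\kappa(\tilde V+n\delta)$ with $\kappa=8/(p-1)$.

Apply Lemma 2 to $\kappa\tilde d$ with error $\delta'=(1+\kappa n)\delta$. On $[0,1]^n$ we have $\delta\nabla^2b\preceq3\nabla^2\tilde d$, and $d-\tilde d$ is convex. Hence $G\in\mathcal F_{C_0}([0,1]^n)$ for $C_0=2e^6(\kappa+3+3\kappa n)$. On this cube,
$$\operatorname{osc}(G-f)\le\delta'\big(1+n\ln(4/\tau)\big)=O(\delta\ln(1/\delta)).$$

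**Lower bound in i): the function.** Put $t=x_1+x_2$, $z=x_1-x_2$, and define the seminorm $|x|=|t|+|z|$. Let $m=\lfloor\alpha\log_9(1/(3\sqrt\delta))\rfloor$. For all $j\ge0$ set
$$T_j=9^{(j-m)/\alpha},\qquad h_j=3^{j-m}\sqrt\delta,\qquad r_j=h_j/T_j.$$
Then $T_m=1$, $h_j^2=\delta T_j^\alpha$, $r_0\le1/3$ and $r_{j+1}\le r_j/3$.

Let $\Theta=\sum_{j\ge0}\epsilon_jr_j$, where the digits $\epsilon_j$ are independent and uniform on $\{-1,0,1\}$. Then $|\Theta|\le1/2$. Define
$$f=M\,\mathbb E|z-\Theta t|,\qquad M=\frac\delta{360h_0}.$$
The $3^{j+1}$ partial sums through index $j$ are $r_j$-separated, and the remaining tail is at most $r_j/2$ in absolute value. So any interval $I$ satisfies
$$\mathbb P(\Theta\in I)\le3^{-j-1}(2+|I|/r_j).\tag{10}$$

**The model.** For $x,y\in\mathbb R^n$ put $h=|x-y|$ and $R=|x|+h$. We may assume $h>0$. Then $V[y](x)\ge h^2/(8R^\alpha)$.

The values $\theta\in[-\frac12,\frac12]$ with $|z(x)-\theta t(x)|\le h$ lie in an interval of length at most $5h/R$. This is clear if $|x|<4h$. Otherwise, the existence of such a $\theta$ forces $|t(x)|\ge|x|/2$, and the length is at most $4h/|x|\le5h/R$.

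Let $j$ be the largest index with $T_j\le R$, or $0$ if there is none, and put $k=h/h_j$. By (10), the interval has probability at most $3^{-j}(1+2k)$; for $j=0$ this bound is trivial. Also $R^\alpha\le9T_j^\alpha$, so $V[y](x)\ge\delta k^2/72$. Now (5) gives
$$f(x)-\ell_y(x)\le\frac\delta{360}(2k+4k^2)\le\frac\delta{360}(1+5k^2)\le\delta+V[y](x).$$
Thus $f\in\mathcal M_{\delta,1}(\mathbb R^n)$.

**The walk.** Fix $g\in\mathcal F_C([0,1]^n)$. We work in the triangle $0<t\le1$, $|z|\le t/2$, with $x_3=\dots=x_n=0$. It lies in the cube, and on it $\partial^2d/\partial z^2\le2t^{-\alpha}$. Put $\eta=(4320C)^{-1/(p-1)}$.

Stage $j=0,\dots,m$ begins at $(t,z)=\eta T_j(1,\theta)$, where $\theta=\sum_{i<j}\epsilon_i'r_i$ is formed from the digits chosen so far. With probability $3^{-j-1}$, the digits of $\Theta$ begin with $\epsilon'_0,\dots,\epsilon'_{j-1},0$, and then $|\Theta-\theta|\le r_j/2$. Hence a step of size $\eta h_j$ in $z$ has
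$$J_f=M\eta T_j\,\mathbb E(r_j-|\Theta-\theta|)_+\ge\frac{\eta\delta}{2160},\qquad CJ_d\le C\eta^p\delta=\frac{\eta\delta}{4320}.$$
By Lemma 1a), one of the choices $\epsilon'_j=\pm1$ lowers $\gamma$ by at least $\eta\delta/4320$.

If $j<m$, we then move outward along the ray from the origin until $t=\eta T_{j+1}$. The function $f$ is linear on this ray, which stays in the triangle up to $t=1$. By Lemma 1b), the move raises $\gamma$ by at most $2\eta(T_{j+1}-T_j)\omega$. These increases sum to at most $\omega$. Therefore
$$2\omega\ge\frac{(m+1)\eta\delta}{4320}.$$
For $\delta\le1/81$ we have $m+1\ge\alpha\ln(1/\delta)/(4\ln9)$, which proves i).

**Proof of ii).** For $p>2$ we have $V[y](x)\ge c_p\sum_i|x_i-y_i|^p$. Since $f(x)-\ell_y(x)\le2|x_1-y_1|+2|x_2-y_2|$, Young's inequality gives the stated model.

Let $g\in\mathcal F_{L'}([-1,1]^n)$, and restrict it to the plane $x_3=\dots=x_n=0$. It is differentiable in the open square, and it exceeds its tangent at $y$ by at most $L'V[y]$.

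Take $y=(0,s)$ and $y'=(0,s')$. At the point $(h,s)$, bound $g$ below by the tangent at $y'$ and above by the tangent at $y$ plus $L'V[y]$. This gives, for a constant $K$,
$$h\big(\partial_1g(y')-\partial_1g(y)\big)\le L'V[y'](y)+L'V[y]\big((h,s)\big)\le K\big((s-s')^2+|h|^p\big).$$
Choosing $h=\pm|s-s'|^{2/p}$ for nearby $s,s'$ yields
$$|\partial_1g(y')-\partial_1g(y)|\le2K|s-s'|^{2-2/p}.$$
The exponent exceeds $1$, so $\partial_1g(0,s)$ equals a constant $c$. By convexity,
$$g(\tfrac12,-\tfrac12)-g(0,-\tfrac12)\ge\tfrac c2,\qquad g(-\tfrac12,\tfrac12)-g(0,\tfrac12)\ge-\tfrac c2.$$
For $f$, both differences equal $-\frac12$. Adding the two inequalities gives $2\operatorname{osc}(g-f)\ge1$. ∎
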